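\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Proba}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Lun}{\widehat{L}_{\mathrm{un}}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\norm}[1]{\|#1\|}

\title{A short proof of the convergence of gradient descent\\ for contrastive representation learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient descent minimizes the contrastive training error of a deep ReLU encoder whose width is polynomial in the depth and the sample size, provided that the samples are separated and that the output norms stay between two positive constants. This theorem of Merad, Yu, Bacry and Ga\"iffas was deduced from the convergence theory of Allen-Zhu, Li and Song. We give a short proof that needs no earlier convergence or stability result for neural networks. We write the whole encoder as one triangular system, and a single resolvent identity then replaces the forward stability, backward stability and semi-smoothness arguments. The proof recovers the full statement and lowers the number of steps from order $\epsilon^{-2}$ to order $\epsilon^{-1}$.
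\end{abstract}

\section{Introduction}

This work concerns the optimization side of \emph{contrastive learning}, in which an encoder is trained to make the representation of a sample closer to that of a \emph{positive} than to that of a \emph{negative}. The loss is not convex in the outputs of the encoder, and a ReLU encoder is not smooth in its weights.

Nevertheless, Theorem~1 of \citet{merad} shows that gradient descent succeeds. Consider $n$ triplets of $\delta$-separated samples and an encoder of depth $L$, width $m$ and output dimension $d$, whose output norms stay between two positive constants. The theorem states that a training error of at most $\epsilon$ is reached in $T$ steps with learning rate $\nu$, where
\begin{equation}\label{eq:original}
m\geq\Omega\Big(\frac{\poly(n,L,\delta^{-1})\,d}{\epsilon}\Big),\qquad
\nu=\Theta\Big(\frac{d\delta}{\poly(n,L)\,m}\Big),\qquad
T=O\Big(\frac{\poly(n,L)}{\delta^2\epsilon^2}\Big).
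\end{equation}
Its proof combines two observations on the loss with Theorem~6 of \citet{als}, which rests on some thirty pages of analysis. The hard part is the polynomial dependence on $L$: multiplying the norms of the layers costs a factor $2^{\Omega(L)}$, and the activation patterns change during training.

We prove the theorem directly, in two steps. In Section~\ref{sec:encoder}, we show that near its initialization the encoder is close to a well-conditioned affine map. The main point is that a change in a few activations feeds back on itself only through a \emph{small submatrix} of one fixed random matrix, and all such submatrices have small norm. This handles all layers at once, and no induction on the layers of the trained network is needed. In Section~\ref{sec:conv}, we deduce an $O(1/T)$ bound on the training error, which implies~\eqref{eq:original}. The appendix contains the complete proofs, starting from standard facts on Gaussian variables and matrices.

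\section{Related work}

\citet{wen} proves convergence for a contrastive loss with two separate encoders, and \citet{merad} treat a single encoder. Both build on \citet{als}, who successively control the perturbed forward pass, the perturbed products of layers and the perturbed backward pass, and then derive a gradient lower bound and a semi-smoothness inequality. We borrow three devices from that work: nets of sparse vectors, cutting coordinates into groups to bound an operator norm, and counting sign changes through small preactivations. \citet{zougu} sharpen the analysis for the square loss while importing semi-smoothness. Our bound on the length of the trajectory is a variant of their telescoping argument. Further refinements, for the logistic loss under a margin condition, are due to \citet{li}.

A simple proof for the square loss is given by \citet{nguyen}. It relies on the training of the output layer, uses other initializations and involves products of the norms of the layers, so it does not yield~\eqref{eq:original}.

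Writing forward and backward propagation as triangular systems is a known point of view \citep{naumov,edelman}. What we add is its use, through Lemma~\ref{lem:resolvent} below, to prove stability under changes of activations. Our eigenvalue bound assembles known arguments: the propagation of correlations through the layers \citep{cho,daniely} and the expansion of a kernel in Hadamard powers \citep{oymak,nmm}. For one layer, the rate $\delta/\sqrt{\log n}$ is also known; see \citet{becchetti} and the earlier bound for the ReLU derivative kernel discussed in their Remark~4.7.

\section{A wide encoder is almost affine}\label{sec:encoder}

Norms are Euclidean for vectors and operator norms for matrices. The letters $c,c_0$ denote positive absolute constants, and $c$ may change from line to line. From now on, $O(\cdot)$ hides only absolute constants.

\paragraph{Encoder and data.}
Let $L\geq1$ and $\phi(u)=\max(u,0)$. The encoder is given by
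\[
g_0=Ax,\qquad h_l=\phi(g_l),\qquad g_l=W_lh_{l-1}\quad(1\leq l\leq L),\qquad f(x)=Bh_L,
\]
with $A\in\R^{m\times d_x}$, $W_l\in\R^{m\times m}$ and $B\in\R^{d\times m}$. The initialization is that of \citet{als}: all entries are independent, with law $\mathcal N(0,2/m)$ in $A$ and the $W_l$, and $\mathcal N(0,1/d)$ in $B$. The $W_l$ are trained. The matrices $A$ and $B$ may be frozen, as in that paper, or trained as well. Backpropagation may use any fixed value $\phi'(0)\in[0,1]$. The training set consists of $n$ fixed triplets $(x_i,x_i^+,x_i^-)$.

\begin{assumption}\label{ass:sep}
The $N=3n$ samples have unit norm and pairwise distances at least $\delta>0$.
\end{assumption}

This assumption is in force throughout; note that $\delta\leq2$. A statement holds \emph{with high probability} if it fails with probability at most $e^{-m/P}$ whenever $m\geq Pd$, where $P$ is a polynomial in $n$, $L$, $\delta^{-1}$ and the inverse of the accuracy parameter of the statement, if there is one. A union bound over polynomially many such statements only changes $P$.

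\paragraph{The encoder as a triangular system.}
Put $\mu=m/(2d)$, which we may assume is at least $1$. Let $\theta$ be the vector of displacements of the trained weights from their initial values, multiplied by $\sqrt\mu$, and let $F(\theta)\in\R^{Nd}$ collect the outputs on all samples. For a given sample $x$, stack all layers in the vector
\[
g(\theta)=\big(1,\;g_0,\dots,g_L,\;f(x)/\sqrt\mu\big).
\]
Let $M(\theta)$ be the square block matrix whose only nonzero blocks lie just below the diagonal and are the current values of $Ax,W_1,\dots,W_L,B/\sqrt\mu$. With $e_1$ the first basis vector and $\Pi$ the map extracting the last $d$ coordinates, the encoder reads
\begin{equation}\label{eq:system}
g(\theta)=e_1+M(\theta)\phi(g(\theta)),\qquad f(x)=\sqrt\mu\,\Pi g(\theta).
\end{equation}
From here on, $g$, $g_l$, $h_l$ and $M$ without the argument $\theta$ refer to the initialization. The blocks $M_0,\dots,M_{L+1}$ of $M$ all have independent $\mathcal N(0,2/m)$ entries. Moreover $M(\theta)=M+\Delta(\theta)/\sqrt\mu$, where $\Delta$ is linear and $\norm{\Delta(\theta)}_F\leq\norm\theta$.

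Let $D(\theta,\theta')$ be the diagonal matrix of the slopes of $\phi$ between corresponding coordinates of $g(\theta)$ and $g(\theta')$, with the value of $\phi'$ where the two coincide. Its entries lie in $[0,1]$. The inverse $R(\theta,\theta')=(I-M(\theta')D(\theta,\theta'))^{-1}$ exists by triangularity, and subtracting two instances of~\eqref{eq:system} gives
\begin{equation}\label{eq:secant}
\sqrt\mu\,\big(g(\theta')-g(\theta)\big)=R(\theta,\theta')\,\Delta(\theta'-\theta)\,\phi(g(\theta)).
\end{equation}
Let $J(\theta,\theta')$ stack over all samples the linear maps $v\mapsto\Pi R(\theta,\theta')\Delta(v)\phi(g(\theta))$. Then
\begin{equation}\label{eq:J}
F(\theta')-F(\theta)=J(\theta,\theta')(\theta'-\theta),
\end{equation}
and the chain rule applied to~\eqref{eq:system} shows that $J(\theta,\theta)$ is the Jacobian computed by backpropagation. Gradients and finite increments are thus described by the same object.

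At initialization, let $D$ be the diagonal $0/1$ matrix marking the positive coordinates of $g$. We set
\[
R=(I-MD)^{-1},\qquad Q=RM=M+MDM+MDMDM+\cdots,
\]
and we let $J$ stack the maps $v\mapsto\Pi R\Delta(v)\phi(g)$.

\subsection{Estimates at initialization}

The first Lemma is all that we need to know about products of layers.

\begin{lemma}\label{lem:sub}
Let $\beta\in(0,1]$ and $s=c_0(\beta/L)^3m$, where $c_0\leq1$ is small enough. With high probability, for every sample, all submatrices of $Q$ with at most $s$ rows and $s$ columns have norm at most $\beta$, and $\norm Q,\norm R\leq K$. Here $K\geq1$ is an absolute constant times $L^4$.
\end{lemma}

Next, the layers preserve the norms and the separation of the samples, which makes $J$ well conditioned.

\begin{lemma}\label{lem:sep}
With high probability, $1/2\leq\norm{h_l(x)}\leq2$ for all samples $x$ and all $0\leq l\leq L$, and for distinct samples the cosine $\rho(x,x')$ of the angle between $h_{L-1}(x)$ and $h_{L-1}(x')$ lies in $[0,1-\delta^2/(64L^2)]$.
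\end{lemma}

\begin{proposition}\label{prop:eig}
With high probability, $JJ^\top\succeq\lambda I$, where $\lambda=c\delta/(L\sqrt{\log 2N})\leq1$.
\end{proposition}

\subsection{Stability around the initialization}

The following deterministic Lemma carries the estimates at initialization over to the trained network.

\begin{lemma}\label{lem:resolvent}
Suppose that $\norm Q,\norm R\leq K$ with $K\geq1$, and let $S$ be a coordinate projection with $\norm{SQS}\leq\beta\leq1/4$. Let $D'$ be diagonal, with entries in $[0,1]$, and equal to $D$ outside the coordinates of $S$. Let $M'$ be strictly lower triangular with $\norm{M'-M}\leq\beta/(2K^2)$. Then $R'=(I-M'D')^{-1}$ satisfies
\[
\norm{R'}\leq7K^2\qquad\text{and}\qquad\norm{S(R'-R)}\leq6K\beta.
\]
\end{lemma}

The perturbation $D'-D$ can have norm one, and $R'-R$ need not be small. Its rows in $S$ are small, however, and this is enough because we can include the $d$ output coordinates in $S$.

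\begin{proposition}\label{prop:affine}
Let $\alpha\in(0,1]$. There is $\omega\geq1/\poly(n,L,\alpha^{-1})$ such that, with high probability, $\norm J\leq2K\sqrt N$ and
\[
\norm{J(\theta,\theta')-J}\leq\alpha\qquad\text{whenever}\quad\norm\theta,\norm{\theta'}\leq\omega\sqrt\mu.
\]
\end{proposition}

The results of this Section are proved in Appendix~\ref{app:encoder}.

\section{Convergence of gradient descent on the contrastive loss}\label{sec:conv}

\paragraph{Objective function.}
Let $\zeta(u)=\log(1+e^u)$. For $z=(z_{i,1},z_{i,2},z_{i,3})_{i\leq n}\in\R^{Nd}$, define
\[
\cL(z)=\sum_{i=1}^n\zeta(u_i),\qquad u_i=z_{i,1}^\top(z_{i,3}-z_{i,2}).
\]
The training error $\Lun(f)$ is the value of $\cL$ at $(f(x_i),f(x_i^+),f(x_i^-))_{i\leq n}$. We write $f_t$ for the encoder after $t$ steps of gradient descent on the weights with learning rate $\nu$. The second hypothesis of \citet{merad} involves two numbers $0<\eta<C$. We put $H=2+2C^2$.

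\begin{assumption}[up to step $T$]\label{ass:norm}
For all samples $x$ and all $0\leq t\leq T$, we have $\eta<\norm{f_t(x)}<C$.
\end{assumption}

It is used through the following elementary bounds. The last two are versions of Lemmas~3 and~4 of \citet{merad}, and we prove them again.

\begin{lemma}\label{lem:loss}
On the convex set where all $\norm{z_{i,j}}\leq C$, we have
\[
ne^{-H}\leq\cL\leq nH,\qquad\norm{\nabla\cL}\leq C\sqrt{6n},\qquad\norm{\nabla^2\cL}\leq H.
\]
If in addition all $\norm{z_{i,1}}\geq\eta$, then $\norm{\nabla\cL}\geq\eta\cL/(H\sqrt n)$.
\end{lemma}

We arrive at the main result.

\begin{theorem}\label{thm:main}
There is a polynomial $P=\poly(n,L,\delta^{-1})$ with the following property. Suppose that Assumption~\ref{ass:sep} holds and that
\[
m\geq\frac{H^4}{\eta^2}\,Pd,\qquad0<\nu\leq\frac{c\,d}{HnL^8m}.
\]
Then, with probability at least $1-e^{-m/P}$, for every $T\geq1$ up to which Assumption~\ref{ass:norm} holds,
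\[
\Lun(f_T)=O\bigg(\frac{H^2nL\sqrt{\log6n}}{\eta^2\delta}\cdot\frac{d}{\nu mT}\bigg).
\]
\end{theorem}

Lemma~\ref{lem:loss} and Theorem~\ref{thm:main} are proved in Appendix~\ref{app:conv}. Let us check that the Theorem contains~\eqref{eq:original}, where $\eta$ and $C$ are treated as constants. If $\epsilon\geq nH$, the initial encoder already has error at most $\epsilon$. Otherwise $1\leq nH/\epsilon$, so the width in~\eqref{eq:original} meets our requirement. The learning rate $\nu=c\,d\delta/(2HnL^8m)$ is admissible, and it gives $\Lun(f_T)\leq\epsilon$ for
\[
T=O\bigg(\frac{H^3n^2L^9\sqrt{\log6n}}{\eta^2\delta^2\epsilon}\bigg).
\]
Since $1/\epsilon\leq nH/\epsilon^2$, this is within the number of steps in~\eqref{eq:original}. The largest admissible learning rate saves a further factor of order $1/\delta$.

The dependence on $C$ deserves a comment. By Lemma~\ref{lem:loss}, an error of at most $\epsilon$ is compatible with Assumption~\ref{ass:norm} only if $H\geq\log(n/\epsilon)$. Hence $C$ has to grow as $\epsilon\to0$, here as in the original statement. Our bounds are polynomial in $C$ and $1/\eta$, so they remain meaningful in that regime.

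\section{Conclusion}

The convergence theorem for a deep contrastive encoder follows from a bound on the small submatrices of one random matrix, a resolvent identity and a power series. We have not optimized the degrees of the polynomials, which~\eqref{eq:original} leaves unspecified. Section~\ref{sec:encoder} does not involve the loss and can be reused for other objectives. As in \citet{merad}, the bounds on the output norms remain a hypothesis on the trajectory, and it would be interesting to derive them from the dynamics.

\appendix

\section{Proofs for Section~\ref{sec:encoder}}\label{app:encoder}

We use three standard facts. See \citet[Chapters~2 and~4]{vershynin} for the first two and \citet{cho} for the third.
\begin{enumerate}
\item[(F1)] (Hoeffding, Bernstein.) Let $Y_1,\dots,Y_m$ be i.i.d. Suppose that $Y_1\in\{0,1\}$, or that $|Y_1|\leq2|GG'|$ for two possibly dependent standard Gaussians $G,G'$. For $\xi\in(0,1]$, the average of the $Y_j$ is within $\xi$ of $\E Y_1$ except with probability at most $2e^{-cm\xi^2}$.
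\item[(F2)] The unit sphere of $\R^k$ has a $1/4$-net of size at most $9^k$. Any matrix $X$ satisfies $\norm X\leq2\max|u^\top Xv|$, where $u$ and $v$ range over such nets.
\item[(F3)] For jointly Gaussian standard variables $G,G'$ with correlation $\rho$, the function $\kappa(\rho)=2\E[\phi(G)\phi(G')]$ satisfies $\kappa(1)=1$ and
\[
\kappa'(\rho)=2\Proba(G>0,\,G'>0)=1-\frac{\arccos\rho}\pi=\frac12+\frac{\arcsin\rho}\pi.
\]
\end{enumerate}

The proof of Lemma~\ref{lem:sub} follows one vector through the layers and then takes a union bound.

\begin{proof}[Proof of Lemma~\ref{lem:sub}]
Let $\xi=\beta/(L+2)$, and let $D_l$ be the block of $D$ associated with $g_l$. The nonzero blocks of $Q$ are the products $X=M_bD_{b-1}M_{b-1}\cdots D_aM_a$ with $0\leq a\leq b\leq L+1$.

Condition on $M_0,\dots,M_{l-1}$, which determine the vector $h$ in $g_l=M_lh$. If $v$ is also determined by these matrices and the $w_j$ are the rows of $M_l$, then
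\[
\norm{D_lM_lv}^2=\sum_{j=1}^m\mathbf 1\{w_j^\top h>0\}\,(w_j^\top v)^2 .
\]
By the symmetry $w_j\mapsto-w_j$, this has mean at most $\norm v^2$. By (F1), it exceeds $(1+\xi)\norm v^2$ with probability at most $2e^{-cm\xi^2}$.

Now fix unit vectors $u,v$ and apply this successively for $l=a,\dots,b-1$. Outside the exceptional events, the vector entering $M_b$ has squared norm at most $(1+\xi)^{L+1}\leq e$, so $u^\top Xv$ is conditionally a centered Gaussian of variance at most $2e/m$. Hence
\[
\Proba\big(|u^\top Xv|>\xi/2\big)\leq2(L+2)e^{-cm\xi^2}.
\]
By (F2), all submatrices of $X$ with at most $s$ rows and columns are controlled by at most $(9em/s)^{2s}$ pairs $(u,v)$. The logarithm of this number is $O(m^{1/3}s^{2/3})=O(c_0^{2/3}m\xi^2)$, which is at most $cm\xi^2/2$ for small $c_0$. So, with high probability, all these submatrices have norm at most $\xi$. As $Q$ has at most $L+2$ nonzero block rows and block columns, its submatrices of that size have norm at most $(L+2)\xi=\beta$.

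Finally, apply this with $\beta=1$, and split the $O(Lm)$ coordinates into $O(L^4)$ groups of size at most $c_0m/L^3$. We get $\norm Q=O(L^4)$, and the same bound holds for $R=I+QD$.
\end{proof}

The next two proofs rely on the explicit form of $\kappa'$.

\begin{proof}[Proof of Lemma~\ref{lem:sep}]
Put $\sigma=\delta^2/(32L^2)\leq1/(8L^2)$ and $\xi=\sigma/(16L)$. Write $h_{-1}(x)=x$, and let $\rho_l$ be the cosine between $h_l(x)$ and $h_l(x')$. Applying (F1) conditionally on the previous layers, we have with high probability
\[
\bigg|\frac{h_l(x)^\top h_l(x')}{\norm{h_{l-1}(x)}\,\norm{h_{l-1}(x')}}-\kappa(\rho_{l-1})\bigg|\leq\xi
\qquad\text{for all $x,x'$ and $0\leq l\leq L$.}
\]
The case $x=x'$ shows that each layer multiplies squared norms by a factor in $[1-\xi,1+\xi]$. This proves the first claim, and also gives
\[
0\leq\rho_l\leq\frac{\kappa(\rho_{l-1})+\xi}{1-\xi}\leq\kappa(\rho_{l-1})+\frac\sigma{4L}.
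\]
Both $\kappa$ and $\kappa'$ are nondecreasing, and $\arccos(1-r)\leq\pi\sqrt{r/2}$. For $0\leq r\leq\sigma$, it follows that
\[
\kappa(1-r)\leq1-r\kappa'(1-r)\leq1-r+r\sqrt{r/2}\leq1-r+\frac\sigma{4L}.
\]
Thus $\rho_{l-1}\leq1-r$ implies $\rho_l\leq1-r+\sigma/(2L)$. For $x\neq x'$ we start from $\rho_{-1}\leq1-\delta^2/2\leq1-\sigma$, and obtain $\rho_{L-1}\leq1-\sigma/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:eig}]
Condition on $A,W_1,\dots,W_{L-1}$, and assume that the vectors $h_{L-1}(x)$ are as in Lemma~\ref{lem:sep}. Keeping only the columns of $J$ associated with $W_L$ can only decrease $JJ^\top$. For the sample $x$, these columns form the map $V\mapsto M_{L+1}D_L(x)Vh_{L-1}(x)$. The resulting Gram matrix has the $d\times d$ blocks
\[
\norm{h_{L-1}(x)}\,\norm{h_{L-1}(x')}\;\rho(x,x')\,Z(x,x'),\qquad Z(x,x')=M_{L+1}D_L(x)D_L(x')M_{L+1}^\top .
\]
The matrix $Z(x,x')$ is a sum of $m$ i.i.d.\ terms, one per neuron, and its mean is $\kappa'(\rho(x,x'))I_d$ by (F3). By (F1) and (F2), with high probability every $Z(x,x')$ is within $\lambda/N$ of its mean. Let $\Sigma$ be the $N\times N$ matrix with entries $\rho\kappa'(\rho)$, where $\rho=\rho(x,x')$. Then the block matrix $(\rho Z)$ is within $\lambda$ of $\Sigma\otimes I_d$. Since $\norm{h_{L-1}(x)}\geq1/2$, it suffices to prove $\Sigma\succeq5\lambda I$.

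The Taylor series of the arcsine gives, on $[0,1]$,
\[
\rho\kappa'(\rho)=\frac\rho2+\sum_{k\geq0}a_k\rho^{2k+2},\qquad a_k=\frac{\binom{2k}k}{\pi4^k(2k+1)}\geq c\,(k+1)^{-3/2}.
\]
All entrywise powers of the Gram matrix $(\rho(x,x'))$ are positive semidefinite, by the Schur product theorem. For $k\geq k_0=\lceil64L^2\delta^{-2}\log2N\rceil$, the power $2k+2$ has unit diagonal and off-diagonal entries in $[0,1/(2N)]$, so it is $\succeq I/2$. Therefore $\Sigma\succeq\frac12\sum_{k\geq k_0}a_kI\succeq ck_0^{-1/2}I$. This is at least $5\lambda I$ if the constant in $\lambda$ is small enough.
\end{proof}

We turn to stability.

\begin{proof}[Proof of Lemma~\ref{lem:resolvent}]
The matrix $E=D'-D$ satisfies $E=SES$ and $\norm E\leq1$. The resolvent identity reads
\begin{equation}\label{eq:resolvent}
R'-R=R(M'D'-MD)R'=QS\,E\,SR'+R(M'-M)D'R'.
\end{equation}
Let $p=\norm{SR'}$ and $q=\norm{R'}$. The last term has norm at most $\beta q/(2K)\leq q/2$. Hence $q\leq K+Kp+q/2$, that is, $q\leq2K(1+p)$. Multiplying~\eqref{eq:resolvent} by $S$ on the left now gives
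\[
\norm{S(R'-R)}\leq\beta p+\frac{\beta q}{2K}\leq\beta(1+2p).
\]
In particular $p\leq K+1/4+p/2$, so $p\leq2K+1/2$. Both claims follow.
\end{proof}

To apply this Lemma, it remains to check that few activations change.

\begin{proof}[Proof of Proposition~\ref{prop:affine}]
Take $\beta=\alpha/(19K\sqrt N)$ and $s$ as in Lemma~\ref{lem:sub}, and set
\[
\tau=\frac s{12Lm}=\frac{c_0\beta^3}{12L^4},\qquad\omega=\frac{\tau^2}{28K^2}\leq\frac\beta{2K^2}.
\]
Call a coordinate of $g_0,\dots,g_L$ \emph{small} if its absolute value is at most $\tau/\sqrt m$. Given an input of norm at least $1/2$, the coordinates of $g_l$ are i.i.d.\ Gaussians of variance at least $1/(2m)$, so each is small with probability at most $2\tau/\sqrt\pi$. By (F1), with high probability each layer has at most $2\tau m$ small coordinates, for every sample. We work on this event and those of Lemmas~\ref{lem:sub} and~\ref{lem:sep}, and we may assume $d\leq s/2$.

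Fix a sample. In the product $\Delta(v)\phi(g)$, each block of $\Delta(v)$ multiplies a vector of norm at most $2$. Hence $\norm{\Delta(v)\phi(g)}\leq2\norm v$, which gives the bound on $\norm J$.

Call $\theta$ \emph{good} if $\norm\theta\leq\omega\sqrt\mu$ and $\norm{g(\theta)-g}\leq\tau^2$. Given good $\theta$ and $\theta'$, let $S$ project on the output coordinates, the small coordinates, and those where $g(\theta)$ or $g(\theta')$ differs from $g$ by more than $\tau/\sqrt m$. Their number is at most
\[
d+2(L+1)\tau m+2\tau^2m\leq d+6L\tau m\leq s,
\]
so $\norm{SQS}\leq\beta$. On every other coordinate, $g$, $g(\theta)$ and $g(\theta')$ have the same strict sign, so $D(\theta,\theta')$ agrees with $D$. Since $\norm{M(\theta')-M}\leq\omega$ and $\Pi=\Pi S$, Lemma~\ref{lem:resolvent} yields
\begin{equation}\label{eq:good}
\norm{R(\theta,\theta')}\leq7K^2,\qquad\norm{\Pi(R(\theta,\theta')-R)}\leq6K\beta.
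\end{equation}

The origin is good. By~\eqref{eq:secant} and~\eqref{eq:good} for the pair $(0,\theta)$, every good $\theta$ in fact satisfies $\norm{g(\theta)-g}\leq14K^2\omega=\tau^2/2$. So on the ball of radius $\omega\sqrt\mu$, the continuous function $\norm{g(\theta)-g}$ vanishes at the center and takes no value in $(\tau^2/2,\tau^2]$. The whole ball is therefore good, and~\eqref{eq:good} holds throughout it.

Finally, for $\theta,\theta'$ in the ball and $\norm v=1$, we have $\norm{\Delta(v)\phi(g(\theta))}\leq2+\tau^2\leq3$, and so
\[
\norm{\Pi R(\theta,\theta')\Delta(v)\phi(g(\theta))-\Pi R\Delta(v)\phi(g)}\leq6K\beta\cdot3+K\tau^2\leq19K\beta=\frac\alpha{\sqrt N}.
\]
Stacking the $N$ samples completes the proof.
\end{proof}

\section{Proofs for Section~\ref{sec:conv}}\label{app:conv}

\begin{proof}[Proof of Lemma~\ref{lem:loss}]
The $u_i$ depend on disjoint sets of variables, and satisfy
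\[
|u_i|\leq2C^2,\qquad\norm{\nabla u_i}^2=\norm{z_{i,3}-z_{i,2}}^2+2\norm{z_{i,1}}^2\leq6C^2,\qquad\norm{\nabla^2u_i}=\sqrt2.
\]
The first bound gives $e^{-H}\leq e^{-2C^2}/2\leq\zeta(u_i)\leq H-1$. Since $0\leq\zeta'\leq1$ and $0\leq\zeta''\leq1/4$, the other two give $\norm{\nabla\cL}^2\leq6nC^2$ and $\norm{\nabla^2\cL}\leq\frac32C^2+\sqrt2\leq H$. Lastly, $\nabla_{z_{i,3}}\cL=\zeta'(u_i)z_{i,1}$, where
\[
\zeta'(u_i)=1-e^{-\zeta(u_i)}\geq\frac{\zeta(u_i)}{1+\zeta(u_i)}\geq\frac{\zeta(u_i)}H,
\]
and the Cauchy--Schwarz inequality gives the lower bound on $\norm{\nabla\cL}$.
\end{proof}

The Theorem comes from one descent inequality, which controls both the loss and the distance travelled.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set
\[
\alpha=\frac{\sqrt\lambda}{10},\qquad\Gamma=3K\sqrt N,\qquad b=\frac{4\alpha\eta}{H\sqrt n},\qquad\gamma=\mu\nu,
\]
and work on the events of Propositions~\ref{prop:eig} and~\ref{prop:affine}. On the ball of radius $\omega\sqrt\mu$ we then have $\norm{J(\theta,\theta')}\leq\Gamma$. For suitable $c$ and $P$, and since $H^2/\eta\geq1$, the hypotheses on $\nu$ and $m$ give
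\[
\gamma\leq\frac1{2H\Gamma^2}\qquad\text{and}\qquad\omega\sqrt\mu\geq1+\frac{2H}b.
\]
In the variable $\theta$, gradient descent starts at $\theta_0=0$ and reads
\[
\theta_{t+1}=\theta_t-\gamma v_t,\qquad v_t=J(\theta_t,\theta_t)^\top w_t,\qquad w_t=\nabla\cL(F(\theta_t)).
\]
Write $\cL_t=\cL(F(\theta_t))=\Lun(f_t)$. We show by induction on $t\leq T$ that
\begin{equation}\label{eq:path}
\norm{\theta_t}\leq b^{-1}\log(\cL_0/\cL_t).
\end{equation}
This is clear for $t=0$. Suppose that it holds for some $t<T$. By Lemma~\ref{lem:loss}, we have $\norm{\theta_t}\leq b^{-1}\log(He^H)\leq2H/b$ and $\gamma\norm{v_t}\leq\gamma\Gamma C\sqrt{6n}\leq1$. So both $\theta_t$ and $\theta_{t+1}$ lie in the ball. The two Propositions and Lemma~\ref{lem:loss} give
\[
\norm{v_t}\geq(\sqrt\lambda-\alpha)\norm{w_t}=9\alpha\norm{w_t}\geq2b\cL_t.
\]
By~\eqref{eq:J}, the outputs move by $-\gamma J(\theta_t,\theta_{t+1})v_t$, and $J(\theta_t,\theta_{t+1})$ is within $2\alpha$ of $J(\theta_t,\theta_t)$. By Assumption~\ref{ass:norm}, the segment from $F(\theta_t)$ to $F(\theta_{t+1})$ lies in the convex set of Lemma~\ref{lem:loss}. Taylor's formula therefore yields
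\begin{align*}
\cL_{t+1}&\leq\cL_t-\gamma\norm{v_t}^2+2\alpha\gamma\norm{w_t}\,\norm{v_t}+\tfrac12H\Gamma^2\gamma^2\norm{v_t}^2\\
&\leq\cL_t-\big(1-\tfrac29-\tfrac14\big)\gamma\norm{v_t}^2\;\leq\;\cL_t-\tfrac12\gamma\norm{v_t}^2.
\end{align*}
Using $\norm{v_t}\geq2b\cL_t$ once, we get $\cL_{t+1}\leq\cL_t(1-b\gamma\norm{v_t})\leq\cL_te^{-b\norm{\theta_{t+1}-\theta_t}}$, which proves~\eqref{eq:path} for $t+1$. Using it twice, we get $\cL_{t+1}\leq\cL_t-2\gamma b^2\cL_t^2$, hence $1/\cL_{t+1}\geq1/\cL_t+2\gamma b^2$. Summing over $t<T$ gives
\[
\Lun(f_T)\leq\frac1{2\gamma b^2T}=\frac{25H^2n}{4\eta^2\lambda}\cdot\frac d{\nu mT},
\]
and the value of $\lambda$ in Proposition~\ref{prop:eig} gives the stated bound.
\end{proof}

\end{document}
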